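# Optimal Per-User Guarantees and Differential Services in Contextual Recommender Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Song, Tekin and van der Schaar studied recommendation with Lipschitz payoffs and several user types. In total dimension $d$ they proved regret $O(T^{(d+1)/(d+2)}\ln T)$ and, under an extra exploration assumption, a bound on the expected loss of each user. We determine the whole tail of that loss up to constants. First, user $t$ loses more than $\varepsilon$ with probability $O(1/(t\varepsilon^{d+2}))$, for all $t$ and $\varepsilon$ at once. This is optimal, and it gives both earlier rates without the logarithm or the extra assumption. Second, we give one inequality that is necessary for a system of promises to the user types to be achievable. For homogeneous item sets and regular promises it is also sufficient, up to a constant factor. Third, we find the optimal trade-off between regret and priority service. At minimax regret, the best error probability for priority users is $\exp(-\Theta(\varepsilon^{d+1}t^{(d+1)/(d+2)}))$.

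**Index Terms**—Recommender systems, contextual bandits, differential services, instantaneous regret, lower bounds.

## 1 Introduction

A recommender system learns by trying items on its users. Its regret measures the total cost of these trials, but does not say who bears that cost. A provider may want to promise each user that a poor recommendation is unlikely, and to make a stronger promise to registered users than to anonymous ones.

Song, Tekin and van der Schaar [1] raised this problem for a context space of dimension $d_C$ and an item space of dimension $d_I$. Let $d=d_C+d_I$. Their ACR algorithm has regret $O(T^{(d+1)/(d+2)}\ln T)$ [1, Theorem 3]. Under a "full exploration" assumption on the algorithm's own behavior, they also bound the expected loss of user $t$ [1, Theorem 2]. That bound is of order $t^{-1/(d+2)}\ln t$ for the lowest type and at least $t^{-1/(d+2)}$ for the others.

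These exponents cannot be improved. Indeed, we show that priority can change the worst-case *expected* loss by only a constant factor. The *probability* of a poor recommendation can be improved much more, and we determine how far.

(a) *Equal service.* Every user can have error probability $O(1/(t\varepsilon^{d+2}))$ at every accuracy $\varepsilon$ (Theorem 2). For fixed $\varepsilon$ this is of order $1/t$, whereas [1] and Markov's inequality give order $t^{-1/(d+2)}$ at best.

(b) *Differential services.* Suppose type $s$ is promised error probability $q_s(t,\varepsilon)$, and let $\bar q$ be the average promise. Up to constants, regular promises can be kept exactly when
$$\ln\frac1{q_s(t,\varepsilon)}\lesssim 1+\varepsilon^{d+2}\sum_{\tau<t}\bar q(\tau,\varepsilon).$$
Thus the reliability available now is exponential in the risk that earlier users accepted (Theorem 4).

(c) *The price of priority.* With regret $O(T^\theta)$, the best error probability for priority users is $\exp(-\Theta(\varepsilon^{d+1}\min\{t^\theta,t\varepsilon\}))$ (Theorem 5).

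One algorithm attains all three results, and only its rule for choosing explorers changes. The main difficulty is that exploration at a fine accuracy must itself respect the promises made at every coarser accuracy.

Section 2 discusses related works and Section 3 gives the model. Section 4 presents the algorithm and the theorems. Section 5 concludes, and the appendices contain the proofs.

## 2 Related Works

The regret exponent $(d+1)/(d+2)$ is optimal [2], [3], and contextual zooming [3] does better on benign instances. The logarithm in the cumulative regret can be removed by running MOSS [4] on a grid (see [5] for the context-free case), so we do not claim that step as new. These results do not control the loss of a given user.

Per-round error bounds are known for $K$ items without contexts. The $\varepsilon$-greedy rule of [6] has error probability of order $1/t$ when it is given a lower bound on the smallest gap $\Delta$. Zhan, Han and Zhang [7] show that Tsallis-INF plays each suboptimal item with probability $O(K^4\Delta^{-8}\ln^4(2K)/t)$. In this setting Theorem 2 gives $O(K/(t\varepsilon^2))$ for all $\varepsilon$, with no dependence on gaps. Uniform last-iterate guarantees [8] hold for all rounds jointly, but their failure probability is a fixed input and does not decay with time.

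Guan and Jiang [9] recover near-optimal items in all contexts by uniform exploration, which has linear regret. The conflict between regret and identification error was found by Bubeck, Munos and Stoltz [10] and refined in [11], for finitely many items. Ma, Cai and Wei [12] trade regret against the length of confidence intervals. The division of cumulative regret among user groups is studied in [13], [14]. To our knowledge, none of (a)–(c) was known in the model of [1].

**TABLE 1: Comparison with Existing Guarantees**

| | Metric contexts and items | Guarantee for user $t$ | User types |
|---|---|---|---|
| [2], [3] | Yes | None | No |
| [6], [7] | No | Gap-dependent error probability | No |
| [8] | No | Fixed confidence | No |
| [1] | Yes | Expected loss | Yes |
| This work | Yes | Optimal tail of the loss | Yes |

We use several known ideas. The item-cluster tree, and the idea of letting lower types explore more, come from [1]. Elimination across scales appears in [3], [17]. Our playoffs are a variant of median elimination [15] and sequential halving [16]. The lower bound combines the usual bump construction [2], [3] with the change of measure of [10], [18].

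## 3 Recommender System Model

At each time $t=1,2,\dots$ a user arrives. The system sees the user's type and context, shows an item $i_t$, and observes a payoff in $[0,1]$. The payoff is drawn from an unknown distribution that depends only on the context and the item. Arrivals do not react to past recommendations.

**Users:** User $t$ has type $s_t\in\{1,\dots,S\}$.

**Contexts:** The context $x_t$ lies in $[0,1]^{d_C}$, with the maximum norm. The case $d_C=0$ means that there are no contexts.

**Items:** The items form a compact metric space $(\mathcal I,s_I)$, which may be finite.

**Assumption 1 (Lipschitz condition):** For some $L\ge1$, the mean payoff satisfies
$$|\mu(x,i)-\mu(x',i')|\le L\big(\|x-x'\|+s_I(i,i')\big).$$
An *instance* is any family of payoff distributions with this property. The algorithm knows $L$, except in Corollary 1.

**Assumption 2 (random arrivals, used only in Section 4.3):** Types are i.i.d. with probabilities $p_s>0$. Contexts are i.i.d., are independent of the types, and have a density between $f_0>0$ and $1/f_0$.

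The loss of user $t$ is $\Delta_t=\max_i\mu(x_t,i)-\mu(x_t,i_t)$. The error probability, instantaneous regret and regret are
$$P_s(t,\varepsilon)=\Pr\{\Delta_t>\varepsilon\mid s_t=s\},\qquad IR^s(t)=\int_0^1P_s(t,\varepsilon)\,d\varepsilon,\qquad R(T)=\sum_{t\le T}E\Delta_t .$$
Positive constants $c,C$ may change from line to line. They never depend on $t$, $T$, $\varepsilon$ or the instance.

## 4 Recommendation Algorithm

### 4.1 Item-Cluster Tree

Let $\rho_l=2^{-l}$ for $l\ge0$, and let $\rho_\infty=0$. Let $L'$ be the power of two in $[2L,4L)$. The *cells* of layer $l$ are the $M_l=(L'2^l)^{d_C}$ dyadic cubes of side $\rho_l/L'$. The cell containing $x$ is $Q_l(x)$.

The item-cluster tree is a nested sequence of finite Borel partitions of $\mathcal I$, whose layer-$l$ *clusters* have diameter at most $\rho_l/(2L)$. Hence $\mu$ varies by at most $\rho_l$ on the product of a cell and a cluster of layer $l$. The cluster containing $i$ is $[i]_l$, and each cluster has a fixed representative item. Let $K_l'$ be the number of clusters, let $K_l\ge K_l'$ be nondecreasing integers, and put $Z_l=4^lK_l$.

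A finite item set of covering dimension $d_I$ has such a tree with $K_l=O(2^{ld_I})$, as in [1, Theorem 1]. For each $l$, take a maximal $\rho_l/(8L)$-separated set. Link each point of set $l+1$ to a nearest point of set $l$, and group items by their ancestors. For $\mathcal I=[0,1]^{d_I}$ we use dyadic cubes of side $\rho_l/L'$.

### 4.2 Screened Exploration Recommendation

The *Screened Exploration Recommendation* (SER) algorithm gives user $t$ a random *tolerance layer* $k_t\in\{0,1,\dots,\infty\}$. This user may be shown a trial item, called a *probe*, whose loss appears to be $O(\rho_{k_t})$. The law of $k_t$ may depend on the arrivals but not on the payoffs.

Probes are of two kinds: *survey* probes cover all clusters, and *playoff* probes concentrate on promising ones. Surveys run in one of two modes.

- In *separate mode*, a user with layer $k$ probes the representative of a uniformly random layer-$k$ cluster. We say that $k$ *feeds* layer $k$ only.
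- In *shared mode*, the probe is drawn from a fixed distribution $\nu$ that gives every layer-$l$ cluster mass at least $1/K_l$, for all $l$. Here $k$ feeds all layers $l\ge k$.

**Epochs.** Each *node* $(l,Q)$, consisting of a layer and one of its cells, runs epochs $m=0,1,\dots$. Epoch $m$ has rounds $r=m,m+1,\dots$, and round $r$ has quota $n_r=2^r4^l$.

1. Round $m$ is the survey, in which all clusters compete. It consists of the next $4K_ln_m$ survey probes recorded at the node. Successive surveys follow each other without waiting for playoffs.
2. The *lower score* of a competing cluster in round $r$ is the average payoff of its first $n_r$ probes in that round. A probe that is missing, or was not shown, counts as $0$. The *upper score* counts it as $1$.
3. After round $r$, keep the $b_r=\lceil K_l'8^{-r-1}\rceil$ clusters with the highest lower scores, breaking ties in a fixed order. A *draw from round $r$* picks a kept cluster uniformly. It returns the *candidate* $(i,y,r)$, made of the cluster's representative, its lower score and the round number.
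4. One draw is stored as the *nominee* of round $r$. If $b_r=1$, the epoch ends. Otherwise the kept clusters compete in playoff round $r+1$, whose probes are $4b_rn_{r+1}$ fresh draws from round $r$.

The *leader* of an epoch is its nominee with the highest score, and $v$ denotes that score. The epoch's *report* consists of $m$, the leader, $v$, and the table $U$ of upper scores from the survey. The report in force at a node is that of its completed epoch with the largest index.

**Screening.** A candidate $(i,y,r)$ is *blocked at layer $j$* for context $x$ if node $(j,Q_j(x))$ has a report in force and
$$y<v-12\rho_j,\qquad\text{or}\qquad r\le m\ \text{ and }\ U([i]_j)<v-12\rho_j. \tag{1}$$
We call these the score test and the table test. A survey probe $i$ is treated as the candidate $(i,1,0)$.

The *default item* for $x$ is the item of the leader in force at $(l,Q_l(x))$, for the largest $l$ whose leader is not blocked at any layer $j\le l$. If there is no such $l$, the default is a fixed item.

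**Algorithm 1: SER at time $t$**

1. Observe $(s_t,x_t)$ and draw $k_t$. If $k_t<\infty$, toss a fair coin.
2. On heads, draw a survey probe. Show it unless it is blocked at a layer $j\le k_t-2$. Record it at $(l,Q_l(x_t))$ for every layer $l$ fed by $k_t$.
3. On tails, find the smallest $l\ge k_t$, if any, such that $(l,Q_l(x_t))$ has a playoff waiting. Draw and record the next probe of its oldest such epoch. Show it unless it is blocked at a layer $j\le l-2$.
4. If no probe was shown, show the default item and discard its payoff.

A blocked probe still uses its place in the round. Layer $l$ has no report or playoff before time $4^l$, so only $O(\ln t)$ layers are needed at time $t$.

Let $\hat k_t=k_t$ if user $t$ is shown a survey probe, $\hat k_t=l$ for a playoff probe of layer $l$, and $\hat k_t=\infty$ for the default item. Thus $\hat k_t\ge k_t$. For a context $x$, we measure the exploration available to layer $l$ before time $\sigma$ by
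$$h_l(\sigma)=\frac1{Z_l}\sum_{\tau<\sigma}\Pr\{x_\tau\in Q_l(x),\ k_\tau\text{ feeds }l\}.$$

**Theorem 1:** Let the triples $(s_\tau,x_\tau,k_\tau)$ be independent over $\tau$; deterministic arrivals are allowed. Fix $t$ and $x$, and suppose that for some $\kappa\in(0,1]$,
$$h_j(\sigma)\ge\kappa\,(h_l(\sigma)+l-j)\quad\text{whenever } j<l,\ \sigma\le t,\ h_l(\sigma)\ge1. \tag{2}$$
Then for every $l$, with $c,C$ depending only on $\kappa$,
$$\Pr\{\Delta_t>16\rho_l,\ \hat k_t\ge l+2\mid s_t,k_t,x_t=x\}\le C\exp(-c\,h_l(t)).$$

*Proof:* See Appendix A.

The bound has no prefactor counting clusters or layers. This is why the results below have no logarithmic losses.

To serve all users equally, let $n_l(t)$ count the times $\tau\le t$ with $x_\tau\in Q_l(x_t)$. Put $u_l=n_l(t)/(AZ_l)$, where $A$ is a large absolute integer constant. Set $k_t=l$ with probability $3/(4u_l)$ for each $l$ with $u_l\ge1$, and set $k_t=\infty$ otherwise.

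**Theorem 2:** With this rule, SER in separate mode satisfies the following. Parts (b) and (c) assume $K_l=O(2^{ld_I})$.

(a) For every arrival sequence and all $t,l$, we have $\Pr\{\Delta_t>32\rho_l\}\le CZ_l/n_l(t)$, where $C$ is absolute.

(b) If the contexts are i.i.d. from any distribution and independent of the types, then for all $s,t,\varepsilon$,
$$P_s(t,\varepsilon)\le\frac{C}{t\,\varepsilon^{d+2}},\qquad IR^s(t)\le Ct^{-1/(d+2)}.$$

(c) For every arrival sequence and every $T$, we have $R(T)\le CT^{(d+1)/(d+2)}$.

ACR does not need the Lipschitz constant. We can match this feature at an arbitrarily small cost.

**Corollary 1:** Let $\omega\ge1$ be any nondecreasing function tending to infinity. There is an algorithm that knows no bound on $L$ and satisfies (b) and (c) with extra factors $\omega(t)$ and $\omega(T)$, respectively.

*Proof:* See Appendix B for both results.

### 4.3 Differential Services

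Assumption 2 now holds. Let $N(\varepsilon)$ be the largest number of items at pairwise distance at least $8\varepsilon$. Fix $\varepsilon_0\le1/32$ with $N(\varepsilon_0)\ge2$, and for $0<\varepsilon\le\varepsilon_0$ put
$$w(\varepsilon)=\varepsilon^{d_C+2}/N(\varepsilon).$$
For $\mathcal I=[0,1]^{d_I}$ we have $w(\varepsilon)\asymp\varepsilon^{d+2}$.

**Theorem 3:** There is a constant $\Gamma_0$, depending only on $d_C$ and $f_0$, with the following property. Fix $t$ and $\varepsilon\le\varepsilon_0$. If an algorithm has $\sum_{\tau<t}\Pr\{\Delta_\tau>\varepsilon\}\le W$ on every instance, then for each type $s$ some instance has
$$P_s(t,\varepsilon)\ge\Gamma_0^{-1}\exp(-\Gamma_0\,w(\varepsilon)W).$$

*Proof:* See Appendix C.

On the cube, take $W=t$ and $\varepsilon=\varepsilon_0t^{-1/(d+2)}$. Then every type has worst-case instantaneous regret at least $ct^{-1/(d+2)}$, whatever its priority.

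A *service plan* is a family $q_s(t,\varepsilon)\in[0,1]$, nonincreasing in $\varepsilon\in(0,\varepsilon_0]$. An algorithm *meets the plan within $\Lambda$* if $P_s(t,\Lambda\varepsilon)\le\Lambda q_s(t,\varepsilon)$ for all $s,t,\varepsilon$ and all instances. Define
$$\bar q=\sum_sp_sq_s,\qquad H(t,\varepsilon)=w(\varepsilon)\sum_{\tau<t}\bar q(\tau,\varepsilon).$$

The plan is *regular* if, for some $\lambda$, we have $H(t,\varepsilon)\le\lambda H(t,\varepsilon')$ for all $t$ and $\varepsilon\le\varepsilon'$. On the cube, this holds whenever the weakest promise is $\min\{1,(a_t/\varepsilon)^b\}$ with $0\le b\le d+2$. The positive sequence $a_t$ and all the stronger promises may be arbitrary.

The item set is *homogeneous* if, for some integer $c_0$, one distribution $\nu$ gives every layer-$l$ cluster mass at least $1/(c_0N(\rho_l/c_0))$, for all $l$. Cubes, finite dyadic grids, and sets of items at mutual distance one are homogeneous with $c_0=8L'$.

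**Theorem 4:** Consider the condition
$$q_s(t,\varepsilon)\ge\Gamma^{-1}\exp(-\Gamma H(t,\varepsilon))\quad\text{for all }s,t,\varepsilon. \tag{3}$$

(a) If some algorithm meets a plan within $1$, then (3) holds with $\Gamma=\Gamma_0$.

(b) If the item set is homogeneous and a regular plan satisfies (3), then SER meets it within a factor $\Lambda$. This factor depends only on $\Gamma,\lambda,L,d_C,f_0,c_0,\varepsilon_0$. The guarantee holds even conditionally on the user's context.

So on homogeneous item sets, SER meets within a constant factor every regular plan that any algorithm meets. Regularity cannot simply be omitted.

**Proposition 1:** With two items and no contexts, for every $\Lambda\ge1$ there is a plan that satisfies (3) with $\Gamma=8$ and that no algorithm meets within $\Lambda$.

*Proof:* See Appendix D for both results.

Appendix D also shows that (3) forces
$$\Gamma H(t,\varepsilon)\ge\ln\big(1+(t-1)w(\varepsilon)\big). \tag{4}$$
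On the cube, the plan $q_s=\min\{1,c/(t\varepsilon^{d+2})\}$ violates (4) for small $c$ and large $t$. Hence the error bound of Theorem 2(b) is optimal up to its constant.

**Theorem 5:** Let $\mathcal I=[0,1]^{d_I}$ with $d_I\ge1$, let $\frac{d+1}{d+2}\le\theta\le1$, and put
$$\Phi(t,\varepsilon)=\varepsilon^{d+1}\min\{t^\theta,t\varepsilon\}.$$

(a) SER can attain $R(T)\le CT^\theta$ for all $T$, together with $P_s(t,\varepsilon)\le C\exp(-c\,\Phi(t,\varepsilon))$ for all $t,\varepsilon$ and all types $s\ge2$. Type 1 has the same bound plus $Ct^{\theta-1}/\varepsilon$.

(b) Suppose an algorithm has $R(T)=O(T^\theta)$ uniformly over instances. Then for all $s,t$ and $\varepsilon\le\varepsilon_0$, some instance has $P_s(t,\varepsilon)\ge c\exp(-C\,\Phi(t,\varepsilon))$.

*Proof:* See Appendix E.

### 4.4 Theoretical Comparison

Table 2 gives the orders of the bounds for fixed $\varepsilon$, with $\theta_*=(d+1)/(d+2)$. The error bounds for ACR follow from [1, Theorem 2] by Markov's inequality and need its exploration assumption.

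**TABLE 2: Comparison with ACR**

| | Regret | Error, type 1 | Error, higher types |
|---|---|---|---|
| ACR [1] | $T^{\theta_*}\ln T$ | $t^{-1/(d+2)}\ln t$ | $t^{-1/(d+2)}$ at best |
| SER, Theorem 2 | $T^{\theta_*}$ | $t^{-1}$ | $t^{-1}$ |
| SER, Theorem 5 | $T^{\theta_*}$ | $t^{-1/(d+2)}$ | $\exp(-ct^{\theta_*})$ |

## 5 Conclusions and Future Works

Priority does not change the order of a user's worst-case expected loss. It does reduce the probability of a poor recommendation from polynomial to stretched exponential, even at minimax regret. For regular plans on homogeneous item sets, condition (3) describes all the available trade-offs.

Our bounds are worst-case over the Lipschitz class and do not include the instance-dependent gains of zooming [3]. The constants are not optimized. A zooming version of (3), and an exact condition for irregular plans, remain open.

## Appendix A: Proof of Theorem 1

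The *schedule* consists of the types, contexts, tolerance layers and coins of users $1,\dots,t$. Round lengths are fixed and blocked probes use their places. So the schedule determines who takes part in each round and when each report appears. We condition on it in parts (a)–(d).

Every node considered is $(j,Q_j(x))$ for some $j$, and we name it by its layer. Write $\mu(i)=\mu(x,i)$, let $i^*$ maximize it, and put
$$\mu^*=\mu(i^*),\qquad g(i)=\mu^*-\mu(i),\qquad \phi(r)=\exp(-2^r).$$
For the analysis, give each blocked probe an unobserved payoff from its own distribution.

Let $m_j$ be the index of the layer-$j$ report in force at time $t$, with score $v_j$ and table $U_j$. For $j'<j$, let $m_{j',j}$ be the index in force at layer $j'$ when the first probe of that layer-$j$ epoch was drawn, or $0$ if there was none. Put $m_{j,j}=m_j$ and
$$\delta_j=\sum_{j'\le j}\phi(m_{j',j}).$$
Put $\delta_j=1$ if layer $j$ has no report. We first prove, with $C$ absolute, that
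$$\Pr\{\Delta_t>16\rho_l,\ \hat k_t\ge l+2\mid\text{schedule}\}\le C\xi,\qquad \xi=\sum_{j\le l}\sqrt{\delta_j}. \tag{5}$$
We may assume $\xi<1$, so all layers $j\le l$ have reports.

**(a) Deviations and random draws.** Fix a round $r$ at layer $j$ and an item $i$. Let $\bar Y$ average the payoffs of the first $n_r$ probes in $[i]_j$, including blocked ones, with missing ones replaced by $\mu(i)$. If the cluster competes, $\bar Y$ lies between its lower and upper scores. It equals both if none of these probes is missing or blocked.

Each term has conditional mean within $\rho_j$ of $\mu(i)$. By the Azuma–Hoeffding inequality, for $j'\le j$ and either sign,
$$\Pr\{\pm(\bar Y-\mu(i))>\rho_j+\rho_{j'}\}\le\exp(-2^{r+1}4^{j-j'}). \tag{6}$$
A competing cluster receives a binomial number of probes with mean at least $4n_r$. By the Chernoff bound it misses its quota with probability at most $\exp(-n_r)$. Say that the round *fails for $i$* if $[i]_j$ competes and either misses its quota or has $|\bar Y-\mu(i)|>2\rho_j$. This has probability at most $3\phi(r)$.

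The random index that selects a nominee at layer $j$ is independent of the collection of all probes, payoffs and scores at layers $\le j$ and all reports at layers $<j$. Indeed, those probes are screened only at layers $\le j-2$, and default payoffs are discarded. Since $K_j'/b_r\le8^{r+1}$, we obtain the following fact.

> (∗) Attach to each layer-$j$ cluster an event determined by these data, of probability at most $p$. Then the event attached to the nominee of round $r$ has probability at most $8^{r+1}p$.

The same holds for a playoff draw made by user $t$, whose index is independent of the whole past.

Let $O_{j,m}$ be the event that some nominee $(i,y,r)$ of epoch $m$ at layer $j$ has $y>\mu(i)+2\rho_j$. By (6) and (∗),
$$\Pr(O_{j,m})\le\sum_{r\ge m}8^{r+1}\phi(r)^2\le C\phi(m).$$
Outside this event, the report has $v\le\mu^*+2\rho_j$.

**(b) Accuracy of the reports.** For a fixed item $i$, consider all epochs $m\ge m_{j',j}$ at layers $j'\le j$ that were completed before time $t$. Let $B_j(i)$ be the event that, for one of them, $O_{j',m}$ occurs or the survey fails for $i$. Then $\Pr(B_j(i))\le C\delta_j$.

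Suppose $g(i)\le32\rho_j$ and $B_j(i)$ does not occur. A probe in $[i]_j$ during epoch $m_j$ is screened only at layers $j'\le j-2$. By nesting, the table entry used there is that of $[i]_{j'}$ at node $(j',Q_{j'}(x))$. Since $g(i)\le8\rho_{j'}$,
$$U([i]_{j'})\ge\mu(i)-2\rho_{j'}\ge\mu^*-10\rho_{j'}\ge v-12\rho_{j'}.$$
So all these probes pass the table test. Survey probes always pass the score test. Therefore
$$U_j([i]_j)\le\mu(i)+2\rho_j. \tag{7}$$

Let $G$ be the event that, for every $j\le l$, the event $B_j(i^*)$ does not occur and no round of epoch $m_j$ at layer $j$ fails for $i^*$. Then $\Pr(G^c)\le C\sum_{j\le l}\delta_j\le C\xi$.

On $G$, the cluster $[i^*]_j$ has lower score at least $\mu^*-2\rho_j$ in each round of this epoch in which it competes. This holds for the survey, since none of its probes there is blocked. If it holds in one round, the cluster's probes in the next round pass the score test, because every report consulted has $v\le\mu^*+2\rho_{j'}$. They also pass the table test, so the claim follows by induction.

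Consider the last round in which $[i^*]_j$ competes. Either it is not kept, or it is the only cluster kept. In both cases every kept cluster, and hence the nominee, has score at least $\mu^*-2\rho_j$. As $O_{j,m_j}$ does not occur, on $G$ we have for all $j\le l$
$$|v_j-\mu^*|\le2\rho_j,\qquad g(\text{leader of layer }j)\le4\rho_j. \tag{8}$$

**(c) Bad candidates are blocked.** Call $i$ *bad* if $g(i)>16\rho_l$. For a bad item choose $j\le l$ with $16\rho_j<g(i)\le32\rho_j$. On $G\setminus B_j(i)$, (7) and (8) give
$$U_j([i]_j)<\mu^*-14\rho_j\le v_j-12\rho_j. \tag{9}$$
The survey probe of user $t$ is independent of the past. If $k_t\ge l+2$, it is screened at all layers $\le l$. By (9), the probability that $G$ holds and a bad survey probe is then shown is at most $C\xi$.

Now fix a round $r$ of an epoch at a layer $l'>l$, and a cluster with a bad representative $i$. Choose $j$ as above. Let $E$ be the event that $G$ holds, the cluster is kept, and its candidate $(i,y,r)$ is not blocked at layer $j$ at time $t$. On $E$, the score test gives $y\ge\mu^*-14\rho_j>\mu(i)+2\rho_j$. So by (6),
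$$\Pr(E)\le\exp(-2^{r+1}4^{l'-j}).$$
If $r>m_j$, this bound is at most $\delta_j$. If $r\le m_j$, the table test applies, and (9) gives $E\subseteq B_j(i)$. In both cases $\Pr(E)\le C\delta_j$.

Take the geometric mean of the two bounds and apply (∗). For the nominee of this round, or for a draw from it by user $t$,
$$\Pr\{G\text{ holds, the draw is bad and is blocked at no layer}\le l\}\le C\xi\,8^{r+1}\exp(-2^r4^{l'-l}). \tag{10}$$
The sum of the right side over all $r\ge0$ and $l'>l$ is at most $C\xi$. In particular, (10) covers playoff probes with $\hat k_t\ge l+2$.

**(d) The default item.** On $G$, the layer-$l$ leader $(i,v_l,r)$ passes the score test at every $j\le l$, by (8). Also by (8), it can fail the table test at $j$ only if $r\le m_j$ and the survey of epoch $m_j$ at layer $j$ fails for $i$. By (∗), this has probability at most
$$\sum_{j\le l}\sum_{r\le m_j}3\cdot8^{r+1}\phi(m_j)\le C\sum_{j\le l}\sqrt{\phi(m_j)}\le C\xi.$$
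Otherwise the default comes from a layer $l'\ge l$. If $l'=l$, it is not bad, by (8). If $l'>l$, it is a nominee of the epoch in force at $l'$ and is blocked at no layer $\le l$. Summing (10) over these nominees completes the proof of (5).

**(e) The schedule.** If $b_r>1$ at layer $j$, then $b_r\le2K_j8^{-r-1}$. So over its whole life a layer-$j$ node needs at most
$$\sum_{m\ge0}\sum_{r\ge m}2Z_j4^{-r}=\tfrac{32}{9}Z_j \tag{11}$$
playoff probes. Since $Z_{j-1}\le Z_j/4$, the node and its ancestors together need fewer than $5Z_j$.

*Claim.* If $h=h_j(\sigma)\ge64$, then with probability at least $1-2\exp(-h/40)$, layer $j$ has a report in force at time $\sigma$ with $2^m\ge h/128$.

Let $\sigma'$ be the first time with $h_j(\sigma')\ge h/2$. The increments of $h_j$ are at most one. The number of survey probes recorded before $\sigma'$ has mean at least $Z_jh/4$. The number of users in $[\sigma',\sigma)$ with context in $Q_j(x)$, tolerance layer at most $j$, and tails has mean at least $Z_jh/5$. By the Chernoff bound, with the stated probability these numbers are at least $Z_jh/8$ and $Z_jh/10>5Z_j$.

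Take the largest $m$ with $2^m\le h/64$. Surveys $0,\dots,m$ use fewer than $8Z_j2^m\le Z_jh/8$ probes, so they end before $\sigma'$. While epoch $m$ is unfinished, each of the tails users above serves this node or an ancestor. So the epoch ends before $\sigma$, which proves the claim.

We may assume $h_l(t)\ge(256/\kappa)^2$, since otherwise the theorem holds by enlarging $C$. For $j\le l$, let $\sigma_j$ be the first time with $h_j(\sigma_j)\ge h_j(t)/256$. Applying (2) at $t$ and then at $\sigma_j$ gives, for $j'\le j\le l$,
$$h_{j'}(\sigma_j)\ge\frac{\kappa^2}{256}\,(h_l(t)+l-j')\ge256. \tag{12}$$

When the claim holds at time $t$, epoch $m_j$ is preceded by $4Z_j(2^{m_j}-1)\ge Z_jh_j(t)/64$ survey probes. The mean number recorded before $\sigma_j$ is at most $Z_jh_j(t)/256$. So, except with probability $C\exp(-ch_j(t))$, this epoch begins at or after $\sigma_j$.

Apply the claim also at time $\sigma_j$ to each layer $j'<j$. Outside an event of probability at most $C\sum_{j'\le j}\exp(-ch_{j'}(\sigma_j))$, we get $2^{m_{j',j}}\ge h_{j'}(\sigma_j)/128$ for all $j'\le j$. By (5) and (12), the probability in the theorem is at most
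$$C\sum_{j'\le j\le l}\exp(-ch_{j'}(\sigma_j))\le C\sum_{n\ge0}(n+1)\exp\big(-c\kappa^2(h_l(t)+n)\big).$$
The series converges, and Theorem 1 follows. ∎

## Appendix B: Proof of Theorem 2 and Corollary 1

**(a)** Since $u_{l-1}\ge4u_l$, the rule is a probability distribution and $\Pr\{k_t\le l\}\le1/u_l$. For fixed arrivals the $k_\tau$ are independent. If $a_l$ users arrived in $Q_l(x_t)$ before time $\sigma$, then
$$h_l(\sigma)=\frac{3A}4\sum_{n=AZ_l}^{a_l}\frac1n .$$
Suppose this sum is nonempty and $j<l$. The sum for $j$ contains all its terms, and also those with $AZ_j\le n<AZ_l$. Hence $h_j\ge h_l+\frac34(l-j)\ln4$, and (2) holds with $\kappa=1$.

Moreover $h_l(t)\ge\frac{3A}4\ln u_l$. Choose $A\ge4/(3c)$, with $c$ from Theorem 1. For $l\ge1$, that theorem at layer $l-1$ gives
$$\Pr\{\Delta_t>32\rho_l\}\le\Pr\{k_t\le l\}+C/u_{l-1}\le C/u_l .$$
The case $l=0$ is trivial.

**(b)** If $X$ is binomial with parameters $t-1$ and $p>0$, then $E[1/(1+X)]\le1/(tp)$. Summing over cells gives $E[1/n_l(t)]\le M_l/t$. Apply (a) with the smallest $l$ such that $32\rho_l\le\varepsilon$, and use $M_lZ_l=O(2^{l(d+2)})$. This bounds $P_s$. Integrating $\min\{1,C/(t\varepsilon^{d+2})\}$ over $\varepsilon$ bounds $IR^s$.

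**(c)** Summing within each cell and using concavity gives $\sum_{t\le T}n_l(t)^{-3/4}\le4M_l^{3/4}T^{1/4}$. Since $\min\{1,z\}\le z^{3/4}$, part (a) yields
$$R(T)\le\sum_l64\rho_l\sum_{t\le T}\Pr\{\Delta_t>32\rho_l\}\le CT\sum_l\rho_l\min\Big\{1,\big(2^{l(d+2)}/T\big)^{3/4}\Big\}.$$
The terms decay geometrically on both sides of $2^l=T^{1/(d+2)}$, which proves (c). ∎

**Corollary 1.** Run copies $a=1,2,\dots$ of this algorithm, where copy $a$ assumes $L=a$. Let $C_a$ be its constant in (b) and (c). Choose $1=t_1<t_2<\cdots$ with $\omega(\sqrt{t_a})\ge C_1+\dots+C_a$ for $a\ge2$. Independently assign user $t$ to copy $a$ with probability
$$\gamma_a(t)=\min\{1,t/t_a\}-\min\{1,t/t_{a+1}\}.$$
Copies with $a<L$ are unused from time $t_{\lceil L\rceil}$ on, and earlier times are absorbed in the constant. Copies with $t_a>t^2$ have total probability at most $1/t$.

Let $X_a$ count the earlier users of copy $a$. Since $\gamma_a(t)/t$ is nonincreasing, $EX_a\ge\gamma_a(t)(t-1)/2$. Also,
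$$E\frac1{1+X_a}=\int_0^1E z^{X_a}\,dz\le\int_0^1\exp(-(1-z)EX_a)\,dz\le\frac1{EX_a}.$$
So a copy $a\ge L$ contributes at most $2C_a/((t-1)\varepsilon^{d+2})$ to the error probability. The constants $C_a$ with $t_a\le t^2$ sum to at most $C_1+\omega(t)$, which gives (b). For (c), sum the regret bounds of the copies $a\ge L$ with $t_a\le T^2$. All other copies together receive $O(1)$ users in expectation. ∎

## Appendix C: Proof of Theorem 3

Let $i_0,\dots,i_{N-1}$ be $8\varepsilon$-separated, where $N=N(\varepsilon)$. Divide the context space into $J^{d_C}$ equal cubes, with $J=\lfloor1/(16\varepsilon)\rfloor\ge1/(32\varepsilon)$. The *core* of a cube is the set of its points at distance at least $4\varepsilon$ from its boundary. Each core has probability at least $f_0(2J)^{-d_C}$. If $d_C=0$, take the distance to the boundary to be infinite.

Give the cubes independent labels $z_Q$, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,N-1\}$. For $x\in Q$, let payoffs be Bernoulli with mean
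$$\frac12+\max\Big\{(2\varepsilon-s_I(i,i_0))_+,\ \mathbf 1\{z_Q\ne0\}\min\big\{\operatorname{dist}(x,\partial Q),\,(4\varepsilon-s_I(i,i_{z_Q}))_+\big\}\Big\}.$$
These means lie in $[1/2,5/8]$ and satisfy Assumption 1 with $L=1$.

Let $V_0$ be the open ball of radius $2\varepsilon$ about $i_0$. For $a\ge1$, let $V_a$ be the open ball of radius $4\varepsilon$ about $i_a$. These balls are disjoint. If $z_Q=0$, every item outside $V_0$ loses $2\varepsilon$ on $Q$. If $z_Q\ne0$, every item in $V_0$ loses at least $2\varepsilon$ on the core.

Let $n_{Q,a}$ count the times $\tau<t$ with $(x_\tau,i_\tau)\in Q\times V_a$, and put $W_Q=\sum_{a\ge1}E[n_{Q,a}\mid z_Q=0]$. When $z_Q=0$, each counted recommendation loses $2\varepsilon$. Hence $\sum_QW_Q\le2W$.

Fix $Q$, all other labels, and $a\ge1$. The instances with $z_Q=0$ and $z_Q=a$ differ only on $Q\times V_a$. There the divergence of one payoff is at most $(4\varepsilon)^2/(\frac58\cdot\frac38)\le70\varepsilon^2$. By the chain rule, the divergence between the two histories is at most $70\varepsilon^2E_0n_{Q,a}$, where $E_0$ refers to the first instance.

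Condition on $s_t=s$ and on $x_t$ lying in the core of $Q$; this event is independent of the history. The Bretagnolle–Huber inequality [19, Theorem 14.2] states that $P(F^c)+P'(F)\ge\frac12\exp(-\mathrm{KL}(P,P'))$ for every event $F$. With $F=\{i_t\in V_0\}$, the two error probabilities sum to at least $\frac12\exp(-70\varepsilon^2E_0n_{Q,a})$.

Average over $a$, the other labels and $Q$, using Jensen's inequality. The average of $P_s(t,\varepsilon)$ over the labels is at least
$$\frac{f_0}{4\cdot2^{d_C}}\exp\Big(-\frac{140\,\varepsilon^2W}{J^{d_C}(N-1)}\Big)\ge\frac{f_0}{4\cdot2^{d_C}}\exp\big(-280\cdot32^{d_C}w(\varepsilon)W\big).$$
Some instance has at least this error probability. ∎

## Appendix D: Proof of Theorem 4 and Proposition 1

**(a)** Apply Theorem 3 with $W=\sum_{\tau<t}\bar q(\tau,\varepsilon)$.

**(b)** We first prove (4). Averaging (3) over types gives $\Gamma\bar q\exp(\Gamma H)\ge1$. Hence
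$$\exp(\Gamma H(\tau+1,\varepsilon))\ge\exp(\Gamma H(\tau,\varepsilon))\big(1+\Gamma w(\varepsilon)\bar q(\tau,\varepsilon)\big)\ge\exp(\Gamma H(\tau,\varepsilon))+w(\varepsilon).$$
Summing over $\tau<t$ gives (4).

Let $\beta\ge\max\{c_0,1/\varepsilon_0\}$ be a constant to be chosen, and put $\varepsilon_l=\rho_l/\beta$ and $D=\beta^{d_C+2}$. Run SER in shared mode with $K_l=c_0N(\varepsilon_l)$, which homogeneity permits. Draw $k_t$ independently over time so that
$$\Pr\{k_t\le l\mid s_t=s\}=q_s(t,\varepsilon_l).$$
For every context $x$, Assumption 2 gives
$$h_l(\sigma)=\frac{\Pr\{x_1\in Q_l(x)\}}{4^lc_0N(\varepsilon_l)}\sum_{\tau<\sigma}\bar q(\tau,\varepsilon_l)\asymp D\,H(\sigma,\varepsilon_l),$$
with constants independent of $\beta$.

We check (2). Let $j<l$ and $h_l(\sigma)\ge1$, so that $DH(\sigma,\varepsilon_l)\ge c_1$ for a constant $c_1\in(0,1]$. Regularity gives $h_j(\sigma)\ge ch_l(\sigma)$. Next, $(\sigma-1)w(\varepsilon_j)\ge4^{l-j}H(\sigma,\varepsilon_l)$. By (4) and the concavity of the logarithm,
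$$\Gamma DH(\sigma,\varepsilon_j)\ge D\ln\big(1+4^{l-j}H(\sigma,\varepsilon_l)\big)\ge\ln(1+c_14^{l-j})\ge c_1(l-j).$$
Thus also $h_j(\sigma)\ge c(l-j)$, and (2) holds with $\kappa$ independent of $\beta$.

We can therefore choose $\beta$ so large that the exponent in Theorem 1 satisfies $ch_l(t)\ge\Gamma H(t,\varepsilon_l)$. By that theorem and (3),
$$\Pr\{\Delta_t>16\rho_l\mid s_t=s,x_t=x\}\le q_s(t,\varepsilon_{l+1})+C\Gamma q_s(t,\varepsilon_l)\le(1+C\Gamma)\,q_s(t,\varepsilon_{l+1}).$$
Given $\varepsilon\le1/(2\beta)$, take the largest $l$ with $\varepsilon_{l+1}\ge\varepsilon$. Then $16\rho_l<64\beta\varepsilon$. For larger $\varepsilon$, the event $\Delta_t>64\beta\varepsilon$ is empty. So $\Lambda=\max\{64\beta,1+C\Gamma\}$ suffices. ∎

**Proposition 1.** Take one type and two items at distance one, so that $w(\varepsilon)=\varepsilon^2/2$ for $\varepsilon\le1/32$. Let $\eta=2^{-J}$, and let $m$ be a large integer. The plan is as follows.

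- The first $n_0=m4^J$ users have $q\equiv1$.
- Then come phases $j=J,J-1,\dots,0$. Phase $j$ has $m^24^j$ users, with $q=1$ for $\varepsilon\le2^{-j}$ and $q=\exp(-m)$ otherwise.
- The next user, called *special*, has $q=1$ for $\varepsilon\le\eta$ and $q=\exp(-m^2)$ otherwise. Later users have $q\equiv1$.

For $\varepsilon>\eta$, the first users give $H\ge m/2$. The phase with $\varepsilon\le2^{-j}<2\varepsilon$ gives $H\ge m^2/8$ for the special user. So (3) holds with $\Gamma=8$.

Suppose an algorithm meets the plan within $\Lambda$. Take Bernoulli payoffs with means $1/2$ and $1/4$. Let $F$ be the event that item 2 is never shown in the phases with $2^{-j}<1/(32\Lambda)$. Then $\Pr(F^c)\le2m^24^J\Lambda\exp(-m)\le1/2$ for large $m$. The remaining phases come last and have $n_1\le2(32\Lambda m)^2$ users.

Let $P'$ be the law under which item 2 changes its mean to $1/2$ when these remaining phases begin. For some item $a$, the event that $F$ holds and the special user is shown $a$ has $P'$-probability at least $1/4$.

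Now give item 2 the constant mean $1/2\pm3\Lambda\eta$, with the sign that makes $a$ inferior. For small $\eta$, the likelihood ratio with respect to $P'$ on that event is at least $2^{-n_0}(1-6\Lambda\eta)^{n_1}$. Fix $J$, independently of $m$, so that the second factor is at least $\exp(-m^2/2)$. The promise at $\varepsilon=2\eta$ then requires
$$\tfrac14\,2^{-m4^J}\exp(-m^2/2)\le\Lambda\exp(-m^2),$$
which is false for large $m$. ∎

## Appendix E: Proof of Theorem 5

**(a)** Use shared mode with $\nu$ uniform and $K_l=(L'2^l)^{d_I}$. For type 1, let $\Pr\{k_t\le l\}=\min\{1,2^lt^{\theta-1}\}$. For all other types, let $k_t=\infty$. Summing over time gives
$$h_l(\sigma)\asymp\Phi(\sigma-1,\rho_l).$$
Hence $h_j\ge c\,2^{l-j}h_l$ for $j<l$, which implies (2). Theorem 1, at the smallest $l$ with $16\rho_l\le\varepsilon$, gives the bound for $s\ge2$. For type 1, add $\Pr\{k_t\le l+1\}\le Ct^{\theta-1}/\varepsilon$.

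We split the regret into three parts.

1. *Losses above $64\rho_{\hat k_t}$.* If such a loss lies in $(16\rho_l,32\rho_l]$, then $\hat k_t\ge l+2$. By Theorem 1, the expected contribution at time $t$ is at most $C\sum_l\rho_l\exp(-c\Phi(t-1,\rho_l))$. When $z=\rho_l(t-1)^{1/(d+2)}\ge1$, we have $\Phi(t-1,\rho_l)\ge z^{d+1}$. So this sum is $O(t^{-1/(d+2)})$.

2. *Other survey losses.* The loss $g$ of the survey probe is independent of $k_t$, and $\Pr\{64\rho_{k_t}\ge g\}\le64t^{\theta-1}/g$ for each fixed $g>0$. So the expected contribution at time $t$ is at most $64t^{\theta-1}$.

3. *Other playoff losses.* By (11), layer $l$ has at most $\min\{T,C2^{l(d+2)}\}$ playoff probes up to time $T$, and each contributes at most $64\rho_l$. The sum over $l$ is $O(T^{(d+1)/(d+2)})$.

Together these give $R(T)=O(T^\theta)$.

**(b)** By Markov's inequality, the hypothesis of Theorem 3 holds with $W=\min\{t,Ct^\theta/\varepsilon\}$. Since $w(\varepsilon)\asymp\varepsilon^{d+2}$, we have $w(\varepsilon)W\le C\Phi(t,\varepsilon)$, and the claim follows. ∎
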